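# A Square-Root Law for Stochastic and Adversarial Bandits with Varying Stakes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed bandits in which the losses of round $t$ are multiplied by a stake $b_t$ that is announced beforehand. Rouyer, Seldin and Cesa-Bianchi (2021) extended Tsallis-INF to this setting as a tool for handling switching costs. We ask how much, and at which stakes, an algorithm must explore on stochastic losses if it also has to be safe against an adaptive adversary. When the stakes have a limiting stake-weighted distribution $\pi$, we determine the optimal coefficient of the logarithmic regret exactly, and we attain it together with adversarial pseudo-regret $O\big(\sqrt{K\sum_t b_t^2}\big)$. An arm with variance $\sigma_i^2$ and a small gap $\Delta_i$ contributes about $2\sigma_i^2\big(\int\sqrt b\,d\pi\big)^2/\Delta_i$ to this coefficient, and it should be explored *more* often at high stakes, in proportion to $\sqrt{b_t}$. For Pareto stakes with finite mean and infinite variance our stochastic regret is logarithmic, whereas that of Tsallis-INF is polynomial. We also show that the $T^{1/3}$ rate of Rouyer et al. for switching costs cannot be improved by any fixed schedule of $O(T^{2/3})$ blocks.

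## 1 Introduction

In many bandit problems some rounds matter more than others, and the learner knows this before acting. The cost of a poor decision may scale with the load on a network, the size of an order, or the time for which the decision is binding. We call the scale factor $b_t$ the *stake* of round $t$.

Rouyer et al. (2021) met this setting in their work on switching costs. Their algorithm, Tsallis-Switch, holds each arm for a block of rounds, so a block acts as one round whose stake is its length. Their Theorem 2 accordingly extends Tsallis-INF (Zimmert and Seldin, 2021) to arbitrary stakes. With $V_t=\sum_{s\le t}b_s^2$ and learning rate $2/\sqrt{V_t}$, it gives adversarial pseudo-regret $O(\sqrt{KV_T})$ and a stochastic bound whose main term has order $\sum_t (b_t^3/V_t)\sum_{i\ne i^*}\Delta_i^{-1}$.

The purely stochastic problem was studied by Wu et al. (2018) under the name of opportunistic bandits. Their algorithm explores in cheap rounds, and with two stake levels its regret scales with the lower level only. Such behavior is unsafe against an adversary, who can make an arm look bad in cheap rounds and perform well in expensive ones. Lykouris et al. (2020) consider a different model, in which a hidden common factor scales the means.

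For equal stakes, simultaneous stochastic and adversarial guarantees go back to Bubeck and Slivkins (2012) and Auer and Chiang (2016). Their leading constants were studied by Ito et al. (2022) and by Riou and Honda (2026). To our knowledge, the following question has not been asked: *when the stakes vary, at which stakes must a safe algorithm explore, and what does this cost?*

### Main contributions

We answer the question with matching upper and lower bounds, including the constant, for stakes whose weighted empirical distribution converges at a polynomial rate. The stakes may be unbounded and the losses may have any distribution on $[0,1]$. Our algorithm, Tsallis-Audit, needs no knowledge of the regime, the horizon or the future stakes. We also prove that Tsallis-INF can be polynomially worse, so a sharper analysis of it could not give our result.

The intuition for the square root is that of optimal allocation in stratified sampling (Cochran, 1977). Sampling an arm with probability $p_t$ costs in proportion to $\sum_t b_tp_t$, and it estimates the arm's total loss with variance of order $\sum_t b_t^2/p_t$. The best trade-off has $p_t\propto\sqrt{b_t}$.

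Several ingredients come from earlier work. Testing and then falling back on an adversarial algorithm is due to Bubeck and Slivkins (2012), and Dann et al. (2023) also organize play around a candidate arm. Our tests are bets in the sense of Kelly (1956) and Waudby-Smith and Ramdas (2024), tuned by the duality of Honda and Takemura (2010). Our lower bound uses a device of Auer and Chiang (2016): the adversary improves an arm late in the game and withdraws the improvement once it is noticed.

## 2 Problem Setting and Notations

There are $K\ge2$ arms and a fixed sequence of stakes $b_t\ge1$. In round $t$ the stake $b_t$ is revealed and the environment picks $\ell_t\in[0,1]^K$. The learner draws an arm $I_t$, observes $\ell_{t,I_t}$, and pays $b_t\ell_{t,I_t}$. We write $W_T=\sum_{t\le T}b_t$ and $V_T=\sum_{t\le T}b_t^2$. The pseudo-regret is
$$R_T=\max_i\ \mathbb E\sum_{t\le T}b_t(\ell_{t,I_t}-\ell_{t,i}).$$

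An *adaptive* adversary may let $\ell_t$ depend on $I_1,\dots,I_{t-1}$, and an *oblivious* one may not. An algorithm is *robust* if the supremum of $R_T$ over adaptive adversaries is $o(W_T)$.

In a *stochastic instance* the vectors $\ell_t$ are i.i.d. with marginals $\nu_i$ and means $\mu_i$. We assume a unique best arm $i^*$ with mean $\mu^*>0$. We put $\Delta_i=\mu_i-\mu^*$ and $\Delta_{\min}=\min_{i\neq i^*}\Delta_i$.

The stakes have *profile* $\pi$, a probability measure on $[1,\infty)$, if for some $\delta\in(0,1)$
$$\sup_x\Big|\sum_{t\le T}b_t\mathbf 1\{b_t\le x\}-W_T\,\pi([1,x])\Big|=O(W_T^{1-\delta}).\tag{1}$$
Periodic sequences have a profile. So does almost every i.i.d. sequence with $\mathbb E b^p<\infty$ for some $p>1$, and then $\pi(db)=b\,\mathbb P(db)/\mathbb Eb$. To see this, apply inequality (7) below to the stakes of size at most $T^{1/4}$, and bound the sum of the other stakes by $T^{(1-p)/4}\sum_t b_t^p$.

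Let $\|f\|$ denote the supremum of $|f|$ plus the total variation of $f$. Integrating (1) by parts gives, for $S<T$,
$$\Big|\sum_{S<t\le T}b_tf(b_t)-(W_T-W_S)\int f\,d\pi\Big|=O\big(\|f\|\,W_T^{1-\delta}\big).\tag{2}$$
Taking $S=T-1$ and $f=\mathbf 1_{[1,x]}$, with $x$ a median of $\pi$, shows that $b_T=O(W_T^{1-\delta})$.

## 3 Working with Bets

For a distribution $\nu$ on $[0,1]$ with mean $\mu$, and for $x\geq0$, let
$$\theta(\nu,x)=\min\{\mathbb E_{\nu'}\ell:\ \mathrm{KL}(\nu\|\nu')\le x\},$$
where $\nu'$ ranges over distributions on $[0,1]$. Honda and Takemura (2010) proved, in terms of rewards, that for $m\in(0,1]$
$$\min\{\mathrm{KL}(\nu\|\nu'):\mathbb E_{\nu'}\ell\le m\}=\max_{0\le\gamma\le1/m}\mathbb E_\nu\ln\big(1+\gamma(\ell-m)\big).$$
Substituting $\gamma=1/(a+m)$ and solving for $m$ gives
$$\theta(\nu,x)=\sup_{a>0}\{e^{-x}G_\nu(a)-a\},\qquad G_\nu(a)=\exp\mathbb E_\nu\ln(a+\ell).\tag{3}$$

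Thus $\theta(\nu,\cdot)$ is convex and satisfies $\theta(\nu,x+y)\le e^{-y}\theta(\nu,x)$. Pinsker's inequality gives $0\le\mu-\theta(\nu,x)\le\sqrt{x/2}$. So $\theta(\nu,\cdot)$ falls continuously from $\mu$ to $0$, strictly as long as it is positive. For each $i\ne i^*$ there is therefore a unique $\kappa_i>0$ with
$$\int\theta(\nu_i,\kappa_ib)\,\pi(db)=\mu^*.\tag{4}$$
This equation describes the hardest way for an adversary to make arm $i$ optimal. At every stake, the learner then receives $\kappa_i$ units of information per unit of stake spent on the arm.

Our algorithm monitors an arm by betting on its loss. It holds a fictitious wealth $X>0$ and posts a *quote* $(a,m)$ with $a>0$ and $a+m>0$. At stake $b$ it plays the arm with probability $p=b(a+m)/X$. Such a play is called an *audit*, and it multiplies the wealth by $(a+\ell)/(a+m)$. Whatever the loss $\ell$ is, the expected change in wealth is
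$$pX\Big(\frac{a+\ell}{a+m}-1\Big)=b(\ell-m).\tag{5}$$

This identity serves both regimes. Since wealth stays positive, an adversary cannot keep the arm's losses much below the quotes $m$ in expectation. On stochastic losses, the quote given by (3) with $x=\kappa b$ raises $\ln X$ by $\kappa b$ per audit on average. By (5), the expected wealth is only $O(W_T)$, so the total audited stake is at most about $(\ln W_T)/\kappa$.

## 4 The Algorithm

Epoch $k$ consists of the rounds with $2^{k-1}<W_t\le2^k$, and we write $k_T=\lceil\log_2W_T\rceil$. A round of epoch $k$ is *high* if $b_t>\sqrt k$ and *low* otherwise.

The algorithm keeps an *incumbent* arm $j$ and an estimate $u$ of its mean. For each arm $i$ it keeps a wealth $X_i$, a budget $D_i$, and the empirical distribution $\hat\nu_i$ of the losses seen in audits of $i$. Before the first audit, $\hat\nu_i$ is the point mass at $0$. The budget ensures that quotes below $u$ are paid for by earlier quotes above $u$.

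Some rounds are *delegated* to Tsallis-INF, which draws $I_t$ from
$$q_t=\arg\min_{q\in\Delta^{K-1}}\Big\{\langle q,\tilde C_{t-1}\rangle-\frac4{\eta_t}\sum_l\sqrt{q_l}\Big\},\qquad\eta_t=\frac2{\sqrt{V_t}}.$$
Here $\tilde C_t=\sum_{s\le t}\tilde c_s$. In delegated rounds $\tilde c_{s,l}=b_s\ell_{s,l}\mathbf 1\{I_s=l\}/q_{s,l}$, and in all other rounds $\tilde c_s=0$.

**Algorithm 1: Tsallis-Audit**

Start with $j=1$, and with $X_i=1$ and $D_i=0$ for all $i$. In round $t$ of epoch $k$, apply the first rule that fits.

1. If $k<4$, or an alarm has been raised in this epoch, delegate.
2. *High round.* If $D_i\ge b_t$ for all $i\ne j$, subtract $b_t$ from these budgets and play $j$. Otherwise delegate.
3. *Calibration round*, one of the first $k^4$ low rounds of the epoch. Play $j$. After the last such round, set $u$ to $1/k$ plus the unweighted mean of these $k^4$ losses.
4. *Betting round*, any later low round.
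   - For each $i\neq j$, top up $X_i$ to $\max\{X_i,Kk^2\}$, compute a quote $(a_i,m_i)$ as below, and add $b_t(m_i-u)$ to $D_i$.
   - Play each $i\ne j$ with probability $b_t(a_i+m_i)/X_i$, and play $j$ with the remaining probability.
   - If $I_t=i\ne j$, multiply $X_i$ by $(a_i+\ell_{t,i})/(a_i+m_i)$ and update $\hat\nu_i$.
   - Raise an alarm if the epoch now contains $k^2$ audits, or if the sum of $b_s(\ell_{s,I_s}-u)$ over its betting rounds exceeds $k^4$.

After an epoch with an alarm, replace $j$ by $(j\bmod K)+1$.

**The quotes.** Let $\hat\pi$ be the stake-weighted empirical distribution of the stakes, up to and including the first round of the epoch. Put $h=\hat\pi((\sqrt k,\infty))$ and $w=2h+2/k$. Let $\theta_k$ be the right side of (3) with $a$ restricted to $[1/k,k]$.

A *plan* assigns a quote $(a(b),m(b))$ to each low stake $b$. Its *balance* is
$$\phi(b)=\begin{cases}m(b)-u,&b\le\sqrt k,\\-1,&b>\sqrt k.\end{cases}$$
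The plan of arm $i$ has $m(b)=\theta_k(\hat\nu_i,\hat\kappa b)$, with $a(b)$ a corresponding maximizer. Here $\hat\kappa\ge0$ is the largest value for which $\int\phi\,d\hat\pi\ge1/k$. If no value qualifies, the plan is *flat*: it uses the flat quote $(\ln k,\,u+w)$ at every low stake.

The algorithm posts the planned quote, unless this would make $D_i$ negative. In that case it *overrides* the plan and posts the flat quote.

Budgets are therefore never negative. All quotes satisfy $1/k\le a\le k$, $-1/k\le m\le4$ and $a+m>0$. Each audit probability is at most $\sqrt k(k+4)/(Kk^2)\le1/K$, so the algorithm is well defined. Every plan has monotone $m$, and hence $\|\phi\|=O(1)$.

## 5 Main Results

**Theorem 1.** *For every stake sequence, every adaptive adversary and every $T$, Tsallis-Audit satisfies*
$$R_T\le4\sqrt{KV_T}+K\lceil\log_2W_T\rceil^6+1.$$
*If the stakes have profile $\pi$, then on every stochastic instance it also satisfies*
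$$\limsup_{T\to\infty}\frac{R_T}{\ln W_T}\le C^*:=\sum_{i\ne i^*}\frac{\Delta_i}{\kappa_i},$$
*where $\kappa_i$ is defined by (4).*

The additive terms can be removed. Choose $k_0\geq 4$ so that $Kk^6+1\le\sqrt{K2^{k-1}}$ for all $k\ge k_0$, and delegate all epochs before $k_0$. Since $V_T\ge W_T$, the adversarial bound becomes $5\sqrt{KV_T}$, and the stochastic bound is unchanged.

**Theorem 2.** *If the stakes have profile $\pi$, then every robust algorithm satisfies $\liminf_T R_T/\ln W_T\ge C^*$ on every stochastic instance. This holds even if the algorithm knows all the stakes in advance.*

Both theorems are proved in Section 6, and the remaining results of this section in Appendix B. For unit stakes, $C^*$ is the classical constant of Lai and Robbins (1985) and Burnetas and Katehakis (1996). The next result shows how varying stakes change it.

**Corollary 3.** *We always have $\Delta_i/\kappa_i\le\big(\int\sqrt b\,d\pi\big)^2/(2\Delta_i)$. Now fix $\nu_i$ with variance $\sigma_i^2>0$ and let $\Delta_i\to0$.*

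*(a) If $\int\sqrt b\,d\pi<\infty$, then*
$$\frac{\Delta_i}{\kappa_i}\sim\frac{2\sigma_i^2}{\Delta_i}\Big(\int\sqrt b\,d\pi\Big)^2.$$

*(b) If $\pi((x,\infty))=x^{-\beta}$ with $0<\beta<1/2$, then $\Delta_i/\kappa_i=\Theta\big(\Delta_i^{1-1/\beta}\big)$.*

I.i.d. Pareto stakes with $\mathbb P(b>x)=x^{-\alpha}$ have $\beta=\alpha-1$. The optimal regret is logarithmic for every $\alpha>1$, but the usual $1/\Delta_i$ dependence on the gap is lost when $\alpha<3/2$.

Optimality also determines where the exploration takes place. We write $\mathrm{kl}$ for the divergence between Bernoulli distributions.

**Corollary 4.** *Suppose the stakes take finitely many values, each with positive mass under their profile. Let arm $i\ne i^*$ be Bernoulli with $\mu_i<1$, and let $m_b<\mu_i$ solve $\mathrm{kl}(\mu_i,m_b)=\kappa_ib$. Consider any robust algorithm with $R_T\sim C^*\ln W_T$. The expected fraction of rounds of stake $b$ in which it plays $i$ is asymptotically proportional, as a function of $b$, to*
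$$\frac{b\,m_b(1-m_b)}{\mu_i-m_b}.$$
*As $\Delta_i\to0$ with $\mu_i$ fixed, the ratio of these quantities at stakes $b$ and $b'$ tends to $\sqrt{b/b'}$.*

We next compare with Tsallis-INF run on all rounds. For non-increasing learning rates, the adversarial bound of Rouyer et al. (2021) is $\sqrt K\big(\sum_t\eta_tb_t^2/2+4/\eta_T\big)+1$. Since $\eta_TV_T\le\sum_t\eta_tb_t^2$, keeping this bound of order $\sqrt{V_T}$ at all times forces $\eta_t=O(1/\sqrt{V_t})$.

**Theorem 5.** *On every stochastic instance, Tsallis-INF with deterministic learning rates $\eta_t\le c/\sqrt{V_t}$ satisfies*
$$R_T\ge\frac{\sum_i\Delta_i}{(\sqrt K+c/2)^2}\sum_{t\le T}\frac{b_tV_t}{W_t^2}.$$
*In particular, $R_T\ge T^{2/\alpha-1-o(1)}$ for almost every sequence of i.i.d. Pareto stakes with $1<\alpha<2$.*

On the same sequences, Tsallis-Audit has stochastic regret $O(\ln T)$.

### 5.1 Oblivious Adversaries and Fixed Blocks

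If we give up the exact constant, the lower bound needs neither a profile nor an adaptive adversary.

**Theorem 6.** *Take any stakes, a stochastic instance, an arm $i\ne i^*$, and $0\le S<T$. Suppose that $\kappa>0$ satisfies*
$$\sum_{S<t\le T}b_t\big(\mu_i-\theta(\nu_i,\kappa b_t)\big)\ge8\Delta_iW_T.$$
*If an algorithm has $R_T\le\Delta_iW_T$ against all oblivious adversaries, then on the instance*
$$\sum_{S<t\le T}b_t\,\mathbb P(I_t=i)\ge\min\Big\{\Delta_iW_T,\ \frac1{8\kappa}\Big\}.$$

Suppose there is a profile and $17\Delta_i<\mu_i$. By (2), the theorem applies to every late epoch, with $\kappa$ solving (4) for the right side $\mu_i-17\Delta_i$. Hence the small-gap rates of Corollary 3 remain optimal up to constant factors when only oblivious adversaries are considered.

The theorem also applies to the blocks from which our question arose. An environment is *stochastically constrained* if the differences between the arms' expected losses do not change over time.

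**Corollary 7.** *Partition $T$ rounds of unit stake into $N$ blocks in advance. Fix gaps $\Delta_i\in(0,1/128]$ for $i\ne i^*$, with $N\ge\Delta_{\min}^{-3}$. Suppose an algorithm plays one arm per block and has $R_T\le\Delta_{\min}T$ against all oblivious adversaries. Then in some stochastically constrained environment with these gaps,*
$$R_T\ge2^{-16}\,\frac TN\sum_{i\ne i^*}\frac1{\Delta_i}.$$

With $N=O(T^{2/3})$ this is $\Omega\big(T^{1/3}\sum_{i\neq i^*}\Delta_i^{-1}\big)$. The dependence on $T$ and on the gaps in the bound for Tsallis-Switch is therefore optimal among all such schedules, whatever algorithm runs on them. The faster rate of Amir et al. (2022) is consistent with this, because their algorithm starts without blocks.

## 6 Proofs

We use three standard results. The first is the pathwise stability–penalty bound for Tsallis-INF (Zimmert and Seldin, 2021). For nonnegative $\tilde c_t$ and non-increasing $\eta_t$,
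$$\sum_{t\le T}\langle q_t-e_i,\tilde c_t\rangle\le\frac{4\sqrt K}{\eta_T}+\sum_{t\le T}\frac{\eta_t}2\sum_lq_{t,l}^{3/2}\tilde c_{t,l}^2.\tag{6}$$

The second is the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). Let $\rho$ be the supremum distance between distribution functions. The empirical distribution $\hat\nu$ of $n$ i.i.d. samples from $\nu$ satisfies
$$\mathbb P\big(\rho(\hat\nu,\nu)>y\big)\le2e^{-2ny^2}.\tag{7}$$
In a stochastic instance this applies to the successive audits of an arm, because the decision to audit is independent of the current loss.

The third is the chain rule combined with data processing (see Garivier et al., 2019). Suppose that, up to a stopping time $\tau\le T$, an environment $\mathbb P'$ differs from the instance $\mathbb P$ only in giving arm $i$ the law $\nu'_t$ in round $t$. Then for every event $\mathcal E$ determined by the actions and observations up to $\tau$,
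$$\sum_{t\le T}\mathbb P(I_t=i)\,\mathrm{KL}(\nu_i\|\nu_t')\ge\mathrm{kl}\big(\mathbb P(\mathcal E),\mathbb P'(\mathcal E)\big).\tag{8}$$

Let $J_k$ be the incumbent of epoch $k$, and let $X_{t,i}$ be the wealth of arm $i$ after round $t$. The following lemma is used in both regimes.

**Lemma 8.** *Let $M_i$ be the set of non-delegated rounds $t\le T$ whose incumbent is not $i$. Against any adaptive adversary,*
$$\mathbb E\sum_{t\in M_i}b_t(\ell_{t,I_t}-\ell_{t,i})\le1+K\sum_{k=4}^{k_T}k^5\,\mathbb P(J_k\ne i).$$
*Moreover, $\mathbb EX_{\tau,i}\le1+Kk_T^5+2W_T$ for every stopping time $\tau\le T$.*

*Proof.* Let $U$ be the total amount added to $X_i$ by top-ups. A top-up occurs only in the first betting round of an epoch or in the betting round following an audit. Hence epoch $k$ contributes at most $Kk^4$ to $U$, and it contributes nothing if $J_k=i$. By (5),
$$\mathbb EX_{T,i}=1+\mathbb EU+\mathbb E\sum b_t(\ell_{t,i}-m_i),\tag{9}$$
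where the sum runs over the betting rounds in $M_i$. The same identity holds at a stopping time. Since $\ell_{t,i}-m_i\le2$, this proves the second claim.

In a betting round, decompose the regret as
$$b_t(\ell_{t,I_t}-\ell_{t,i})=b_t(\ell_{t,I_t}-u)-b_t(m_i-u)-b_t(\ell_{t,i}-m_i).$$
By the alarm rule, the first terms sum to at most $k^4+\sqrt k$ in epoch $k$. A high round in $M_i$ has regret at most $b_t$, which is the amount subtracted from $D_i$. So the second terms and the high rounds together contribute at most $-D_i\le0$. By (9) and $X_{T,i}>0$, the third terms contribute at most $1+\mathbb EU$ in expectation.

Finally, calibration costs at most $k^{9/2}$ in epoch $k$. The first claim follows because $k^4+\sqrt k+k^{9/2}+Kk^4\le Kk^5$ for $k\ge4$ and $K\geq2$. ∎

The next four lemmas concern a stochastic instance and stakes with a profile. They are proved in Appendix A. Implicit constants, and the deterministic threshold in "large $k$", may depend on $K$, the instance, the stakes and the parameter $\kappa$ below.

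Call epoch $k$ *calibrated* if $J_k=i^*$ and $\frac1{2k}\le u-\mu^*\le\frac2k$. Call it *good* if it is calibrated and has no alarm. The *drift* of a quote for arm $i$ is $\mathbb E_{\nu_i}\ln\frac{a+\ell}{a+m}$.

**Lemma 9.** *Fix $i\ne i^*$ and $\kappa\in(0,\kappa_i)$, and put $\varepsilon=(\kappa_i-\kappa)/2$. Call $\hat\nu_i$ accurate in epoch $k$ if $\rho(\hat\nu_i,\nu_i)\le\varepsilon/\ln(1+k)$. For large $k$, the following hold in every betting round of a calibrated epoch $k$.*

*(a) The flat quote has drift at least $\Delta_i/(2\ln k)$.*

*(b) If $\hat\nu_i$ is accurate, the planned quote has drift at least $\kappa b_t$.*

**Lemma 10.** *The probability $f_k$ that $J_k=i^*$ and epoch $k$ is not good is $O(4^{-k})$.*

**Lemma 11.** *The probabilities $r_k=\mathbb P(J_k\ne i^*)$ satisfy $\sum_k2^kr_k<\infty$.*

**Lemma 12.** *Let $k$ be large and suppose that epoch $k-1$ is good. Then, until an alarm is raised in epoch $k$, none of its rounds is delegated and no plan is overridden.*

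### Proof of Theorem 1

**Adversarial regime.** Fix an arm $i$. Whether a round is delegated is decided before $I_t$ is drawn. Taking expectations in (6) therefore bounds the regret against $i$ on the delegated rounds by
$$2\sqrt{KV_T}+\sqrt K\sum_{t\le T}\frac{b_t^2}{\sqrt{V_t}}\le4\sqrt{KV_T}.$$
In an epoch with $J_k=i$, the other rounds incur regret only through audits, for a total of at most $k^{5/2}\le Kk^5$. Lemma 8 covers the remaining epochs, and $\sum_{k\le k_T}k^5\le k_T^6$.

**Stochastic regime.** Call a large epoch $k$ *clean* if it is calibrated and epoch $k-1$ is good. This event is determined before the first betting round of epoch $k$. The probability that a large epoch $k$ is not clean or has an alarm is at most $r_{k-1}+f_{k-1}+f_k$. By Lemmas 10 and 11, the total stake of all epochs that are not clean or have an alarm has finite expectation.

In every other epoch, Lemma 12 shows that suboptimal arms are played only in audits. Let $A_i$ be the total stake of the audits of $i$ up to round $T$. Then
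$$R_T\le\sum_{i\ne i^*}\Delta_i\,\mathbb EA_i+O(1).$$

Fix $i\ne i^*$ and $\kappa\in(0,\kappa_i)$. Call an audit of $i$ *proper* if it occurs in a clean epoch while $\hat\nu_i$ is accurate. By Lemmas 9 and 12, a proper audit has drift at least $\kappa b_t$.

Since $b_t\ge1$, the expected number of audits outside clean epochs is $O(1)$. By (7), the expected number of audits made with an inaccurate estimate is at most
$$1+\sum_{n\ge1}2\exp\Big(-\frac{2n\varepsilon^2}{\ln^2(1+k_T)}\Big)=O(\ln^2k_T).$$
Each improper audit has stake at most $\sqrt{k_T}$ and lowers $\ln X_i$ by at most $\ln(1+4k_T)$. Top-ups only raise $\ln X_i$, which starts at $0$. Hence
$$\kappa\,\mathbb EA_i-O\big(\sqrt{k_T}\ln^2k_T\big)\le\mathbb E\ln X_{T,i}\le\ln\mathbb EX_{T,i}\le\ln W_T+O(1),$$
where the last two steps use Jensen's inequality and Lemma 8. Thus $\limsup_T\mathbb EA_i/\ln W_T\le1/\kappa$. Letting $\kappa\uparrow\kappa_i$ completes the proof. ∎

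### Proof of Theorem 2

We prove a more general statement, which is also needed for Corollary 4.

**Lemma 13.** *Assume that the stakes have profile $\pi$ and that the algorithm is robust. Fix $i\ne i^*$ and distributions $(\nu_b')_{b\geq1}$ whose means $m(b)$ satisfy $\|m\|<\infty$ and $\int m\,d\pi<\mu^*$. Then*
$$\liminf_{T\to\infty}\frac1{\ln W_T}\sum_{t\le T}\mathbb P(I_t=i)\,\mathrm{KL}(\nu_i\|\nu'_{b_t})\ge1.$$

*Proof.* Put $\gamma=\mu^*-\int m\,d\pi$ and fix $\Lambda>1+4/\gamma$. Let $T_n$ be the last round with $W_t\le\Lambda^n$, so that $W_{T_n}\sim\Lambda^n$. Consider the window $(S,T]=(T_n,T_{n+1}]$ as $n\to\infty$.

Let $\tau$ be the first round of the window at which the stake spent within the window on arms other than $i^*$ exceeds $W_S$. Let $\mathcal E$ be the event that there is no such round, and set $\tau=T$ on $\mathcal E$. On the stochastic instance, Markov's inequality and robustness give
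$$\mathbb P(\mathcal E^c)\le\frac{R_T}{\Delta_{\min}W_S}\to0.$$

Define an adaptive adversary $\mathbb P'$ that follows the instance, with two changes. In rounds $S<t\le\tau$, arm $i$ has law $\nu'_{b_t}$. After round $\tau$, all losses are zero.

We bound the regret against arm $i$ from below. The first $S$ rounds contribute at least $-W_S$. In $(S,\tau]$ we use $\ell_{t,I_t}\ge\ell_{t,i^*}-\mathbf 1\{I_t\ne i^*\}$, and the indicators carry stake at most $W_S+\max_{t\le T}b_t=W_S+o(W_S)$. The event $\{t\le\tau\}$ is determined before round $t$. Hence the regret is at least
$$\mathbb E'\sum_{S<t\le\tau}b_t\big(\mu^*-m(b_t)\big)-(2+o(1))W_S\ \ge\ \big(\gamma(\Lambda-1)\mathbb P'(\mathcal E)-2-o(1)\big)W_S,$$
where we used (2). Robustness now forces
$$\mathbb P'(\mathcal E)\le\frac{2+o(1)}{\gamma(\Lambda-1)}.$$

Apply (8) with $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$. The window contributes at least $\ln\big(\gamma(\Lambda-1)/4\big)-o(1)$ to the sum in the lemma. Summing over windows, the lower limit is at least $\ln\big(\gamma(\Lambda-1)/4\big)/\ln\Lambda$. Let $\Lambda\to\infty$. ∎

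To deduce Theorem 2, fix $i\neq i^*$ and $\kappa>\kappa_i$, and let $\nu_b'$ attain $\theta(\nu_i,\kappa b)$. The means are monotone in $b$, and their $\pi$-average is below $\mu^*$. Since $\mathrm{KL}(\nu_i\|\nu_b')\le\kappa b$, applying Lemma 13 and letting $\kappa\downarrow\kappa_i$ gives
$$\liminf_{T\to\infty}\frac1{\ln W_T}\sum_{t\le T}b_t\,\mathbb P(I_t=i)\ge\frac1{\kappa_i}.\tag{10}$$
Multiply by $\Delta_i$ and sum over $i\ne i^*$. ∎

## 7 Discussion

A learner that trusts the stochastic model can confine its exploration to cheap rounds. A robust learner cannot, and equation (4) gives the exact cost of the exploration it needs. For small gaps, the relevant average of the stakes is their power mean of order $1/2$ under $\pi$.

Our stochastic upper bound is asymptotic. Its lower-order terms are large, partly because incumbents are tried in cyclic order, and we make no claim about practical performance. Unlike the bound of Rouyer et al. (2021), it requires i.i.d. losses and a profile. It thus excludes steadily growing stakes, for which we have only lower bounds.

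The exact constant against oblivious adversaries remains open, and it may be smaller than $C^*$. A learner that detects a stake-dependent change can exploit it to outperform every fixed arm, and an oblivious adversary cannot withdraw the change.

## References

- I. Amir, G. Azov, T. Koren, R. Livni. Better best of both worlds bounds for bandits with switching costs. NeurIPS, 2022.
- P. Auer, C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
- S. Bubeck, A. Slivkins. The best of both worlds: stochastic and adversarial bandits. COLT, 2012.
- A. Burnetas, M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 1996.
- W. Cochran. *Sampling Techniques*, 3rd edition. Wiley, 1977.
- C. Dann, C.-Y. Wei, J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.
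- A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.
- J. Honda, A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. COLT, 2010.
- S. Ito, T. Tsuchiya, J. Honda. Adversarially robust multi-armed bandit algorithm with variance-dependent regret bounds. COLT, 2022.
- J. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 1956.
- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- T. Lykouris, V. Mirrokni, R. Paes Leme. Bandits with adversarial scaling. ICML, 2020.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
- C. Riou, J. Honda. The dynamics of Tsallis-INF in stochastic bandits: characterizing logarithmic regret via a Markov process limit. arXiv:2612.42828, 2026.
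- C. Rouyer, Y. Seldin, N. Cesa-Bianchi. An algorithm for stochastic and adversarial bandits with switching costs. ICML, 2021.
- I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B*, 2024.
- H. Wu, X. Guo, X. Liu. Adaptive exploration-exploitation tradeoff for opportunistic bandits. ICML, 2018.
- J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 2021.

## Appendix A. Proofs of the Lemmas

We use the following consequences of (2). In epoch $k$ we have $|\int f\,d\hat\pi-\int f\,d\pi|=O(\|f\|2^{-\delta k})$. In particular, $h\to0$ and $w\to0$. The total stake of the epoch and the total stake of its low rounds are both $(1+o(1))2^{k-1}$.

**Proof of Lemma 9.** The flat quote has $a=\ln k$ and $m=\mu^*+o(1)$. Its drift is $(\mu_i-m)/a+O(a^{-2})$, which gives (a).

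For (b), integration by parts gives
$$|\ln G_{\hat\nu_i}(a)-\ln G_{\nu_i}(a)|\le\rho(\hat\nu_i,\nu_i)\ln(1+1/a).\tag{11}$$
Put $\kappa'=\kappa+\varepsilon<\kappa_i$. Since $\theta_n\uparrow\theta$, monotone convergence provides a fixed $n$ with
$$\int\theta_n(\nu_i,\kappa'b)\,\pi(db)>\mu^*.$$
For $k\ge n$, accuracy and (11) imply, uniformly in $x\geq0$,
$$\theta_k(\hat\nu_i,x)\ge\theta_n(\hat\nu_i,x)\ge\theta_n(\nu_i,x)-o(1).$$
We also have $u\to\mu^*$ and $h\to0$, and the function $b\mapsto\theta_n(\nu_i,\kappa'b)$ is bounded and monotone. Hence, for large $k$, the plan with parameter $\kappa'$ has $\int\phi\,d\hat\pi$ above a positive constant, and so above $1/k$.

The actual plan is therefore not flat, and $\hat\kappa\ge\kappa'$. Its quote satisfies $a+m=e^{-\hat\kappa b_t}G_{\hat\nu_i}(a)$ with $a\ge1/k$. By (11) and $b_t\ge1$, its drift is
$$\hat\kappa b_t+\ln G_{\nu_i}(a)-\ln G_{\hat\nu_i}(a)\ge\kappa'b_t-\varepsilon\ge\kappa b_t.\qquad∎$$

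**Proof of Lemma 10.** A large epoch has more than $k^4$ low rounds. Given $J_k=i^*$, Hoeffding's inequality shows that it fails to be calibrated with probability at most $2e^{-k^2/2}$. It remains to bound the probability of each kind of alarm in a calibrated epoch.

*Alarm on the losses.* Replacing $\ell_{s,I_s}$ by $\ell_{s,i^*}$ changes the monitored sum by at most $k^{5/2}$. An alarm of this kind therefore requires some partial sum
$$Y=\sum_s b_s\Big(\ell_{s,i^*}-\mu^*-\frac1{2k}\Big),$$
over the low rounds after calibration, to exceed $k^4/2$. By Hoeffding's lemma and $b_s\le k$, the process $\exp(4Y/k^2)$ is a supermartingale. Ville's inequality bounds the probability by $e^{-2k^2}$.

*Alarm on the number of audits.* Put $n=\lfloor k^2/(2K)\rfloor$. Some arm $i\ne i^*$ must be audited at least $2n$ times in the epoch. Fix $i$ and use Lemma 9 with $\kappa=\kappa_i/2$.

By (7) and a union bound, all estimates of $\nu_i$ based on at least $n$ audits are accurate, except with probability $\exp(-\Omega(k^2/\ln^2k))$. When they are, audits $n+1,\dots,2n$ of arm $i$ in this epoch each have drift at least $g=\Delta_i/(2\ln k)$, whichever quote is posted.

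The logarithm of each betting factor lies in a predictable interval of length at most $\ln(1+k)$. Apply the Azuma–Hoeffding inequality to these $n$ logarithms minus their drifts, using zero for audits that do not occur. Their sum is at least $-ng/2$, except with probability $\exp(-\Omega(k^2/\ln^4k))$.

Wealth is at least $1$ before every bet, and top-ups only increase it. So, outside the two exceptional events, $X_i\ge e^{ng/2}$ just after audit $2n$. Stop at that audit, or at the end of the epoch if it does not occur. By Lemma 8 and Markov's inequality, such a wealth has probability $O(2^ke^{-ng/2})$.

All these probabilities are $O(4^{-k})$, and a union bound over $i$ finishes the proof. ∎

**Proof of Lemma 11.** Let $s_k$ be the probability that $J_k\ne i^*$ and epoch $k$ has no alarm. In such an epoch the incumbent is played in all but at most $k^2$ low rounds. For large $k$ it thus receives stake at least $2^{k-2}$.

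For $i=i^*$, the left side of Lemma 8 equals $\mathbb E\sum_{t\in M_{i^*}}b_t\Delta_{I_t}$, and every term of this sum is nonnegative. Applying the lemma at the end of epoch $n$ gives
$$\sum_{k\le n}2^ks_k=O\Big(1+\sum_{k\le n}k^5r_k\Big).\tag{12}$$

Suppose that in each of $K$ consecutive epochs an alarm is raised if and only if the incumbent is suboptimal. Then the cyclic rule reaches $i^*$ and stays there. Consequently,
$$r_k\le\sum_{l=k-K}^{k-1}(s_l+f_l).\tag{13}$$

Using $r_k\le1$ in (12) gives $s_k=O(k^62^{-k})$. Then (13) and Lemma 10 give $r_k=O(k^62^{-k})$. The right side of (12) is therefore bounded, so $\sum_k2^ks_k<\infty$. A second use of (13) proves the claim. ∎

**Proof of Lemma 12.** Consider a large epoch $k$ before any alarm, and an arm $i$ other than the incumbent. Define the *planned increment* of round $t$ as $b_t\phi(b_t)$, where $\phi$ is the balance of the current plan of $i$. Until calibration ends, use the balance of the flat plan, which does not depend on $u$.

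Every plan has $\int\phi\,d\hat\pi\ge1/k$. For the flat plan this holds because $(1-h)w-h\ge1/k$ when $h\le1/2$. The plan changes only at the end of calibration and after audits of $i$, so the rounds split into $O(k^2)$ intervals with a constant plan. Apply (2) to each interval. Over any initial segment of the epoch with total stake $L$, the planned increments sum to at least
$$L/k-O\big(k^22^{(1-\delta)k}\big).\tag{14}$$

The actual increment of $D_i$ is never below the planned one, except in calibration rounds. Indeed, an override replaces a negative increment by a positive one, and a delegated high round replaces $-b_t$ by $0$. The total shortfall from calibration is $O(k^{9/2})$, which is absorbed in (14).

Applied to the good epoch $k-1$, this shows that epoch $k$ starts with $D_i\ge2^{k-3}/k$ for all $i\ne i^*$. The incumbent is still $i^*$. In any round of epoch $k$ before an alarm, the current budget plus the planned increment is then at least
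$$2^{k-3}/k-O\big(k^22^{(1-\delta)k}\big)>0.$$
Hence no high round is delegated and no plan is overridden. ∎

## Appendix B. Proofs of the Remaining Results

**Proof of Corollary 3.** Put $\psi(x)=\mu_i-\theta(\nu_i,x)$, so that (4) reads $\int\psi(\kappa_ib)\,\pi(db)=\Delta_i$. The first claim follows from $\psi(x)\le\sqrt{x/2}$.

By (3),
$$\psi(x)=\inf_{a>0}\big\{[\mu_i+a-G_{\nu_i}(a)]+(1-e^{-x})G_{\nu_i}(a)\big\}.$$
By the strict inequality between arithmetic and geometric means, the bracket is bounded away from zero on bounded ranges of $a$. As $a\to\infty$, a Taylor expansion shows that the bracket is asymptotic to $\sigma_i^2/(2a)$, while $G_{\nu_i}(a)\sim a$. Minimizing over $a$ gives $\psi(x)\sim\sigma_i\sqrt{2x}$ as $x\to0$.

As $\Delta_i\to0$ we have $\kappa_i\to0$. In case (a), dominated convergence yields $\Delta_i\sim\sigma_i\sqrt{2\kappa_i}\int\sqrt b\,d\pi$. In case (b),
$$\Delta_i=\beta\kappa_i^\beta\int_{\kappa_i}^\infty\psi(y)\,y^{-\beta-1}\,dy.$$
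The integral has a finite positive limit, because $0<\psi(y)\le\min\{1,\sqrt{y/2}\}$ for $y>0$ and $\beta<1/2$. ∎

**Proof of Corollary 4.** For a Bernoulli arm, $m_b=\theta(\nu_i,\kappa_ib)$, so $\sum_b\pi(\{b\})m_b=\mu^*$. Let $N_b(T)$ be the expected number of plays of $i$ at stake $b$. Since (10) holds for every suboptimal arm, optimality implies $\sum_bbN_b(T)/\ln W_T\to1/\kappa_i$.

Any limit point $(n_b)$ of the vectors $(N_b(T)/\ln W_T)_b$ therefore satisfies $\sum_bn_b\,\mathrm{kl}(\mu_i,m_b)=1$. By Lemma 13 and continuity, $\sum_bn_b\,\mathrm{kl}(\mu_i,m_b')\ge1$ whenever $m'_b\in(0,1)$ and $\sum_b\pi(\{b\})m'_b=\mu^*$. So $(m_b)$ is an interior minimizer under this constraint. The Lagrange condition gives
$$n_b\,\frac{\mu_i-m_b}{m_b(1-m_b)}=c\,\pi(\{b\}),$$
where $c$ is determined by $\sum_bbn_b=1/\kappa_i$. The limit point is thus unique.

The number of rounds of stake $b$ is $(1+o(1))\pi(\{b\})W_T/b$, which gives the first claim. The second follows from $\mu_i-m_b=\psi(\kappa_ib)\sim\sigma_i\sqrt{2\kappa_ib}$. ∎

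**Proof of Theorem 5.** The optimality conditions for $q_t$ give, for all arms $i$ and $l$,
$$q_{t,i}^{-1/2}=q_{t,l}^{-1/2}+\frac{\eta_t}2\big(\tilde C_{t-1,i}-\tilde C_{t-1,l}\big).$$
Choosing $l$ with $q_{t,l}\ge1/K$ shows that $q_{t,i}\ge\big(\sqrt K+\eta_t\tilde C_{t-1,i}/2\big)^{-2}$. We have $\mathbb E\tilde C_{t-1,i}\le W_t$ and $W_t\ge\sqrt{V_t}$. Jensen's inequality then gives
$$\mathbb Eq_{t,i}\ge\frac{V_t}{(\sqrt K+c/2)^{2}\,W_t^2}.$$
Multiply by $b_t\Delta_i$ and sum over $t$ and $i$.

For Pareto stakes, almost surely $W_t=\Theta(t)$. The Borel–Cantelli lemma gives $V_t\ge\max_{s\le t}b_s^2\ge t^{2/\alpha-o(1)}$, and the second claim follows. ∎

**Proof of Theorem 6.** In each round $S<t\le T$, give arm $i$ a law attaining $\theta(\nu_i,\kappa b_t)$, and leave the other marginals unchanged. This defines an oblivious environment $\mathbb P'$. Let $d_t\in[0,1]$ be the decrease in the mean of arm $i$, with $d_t=0$ for $t\le S$.

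Given $I_t$, the expected regret against $i$ in round $t$ is at least $b_t\big(d_t\mathbf 1\{I_t\ne i\}-\Delta_i\big)$. Let $A$ be the stake spent on arm $i$ in $(S,T]$, and let $\mathcal E=\{A\le4\Delta_iW_T\}$. On $\mathcal E$ we have $\sum_tb_td_t\mathbf 1\{I_t\ne i\}\ge4\Delta_iW_T$. Therefore
$$\Delta_iW_T\ge4\Delta_iW_T\,\mathbb P'(\mathcal E)-\Delta_iW_T,$$
and so $\mathbb P'(\mathcal E)\le1/2$.

If $\mathbb EA<\Delta_iW_T$, Markov's inequality gives $\mathbb P(\mathcal E)\ge3/4$. Then (8) and Pinsker's inequality yield $\kappa\,\mathbb EA\ge2(1/4)^2=1/8$. ∎

**Proof of Corollary 7.** Throughout block $n$, give arm $i$ the loss $Z_n+\Delta_i$, where $\Delta_{i^*}=0$ and the $Z_n$ are independent and uniform on $\{0,1/2\}$. This environment is stochastically constrained. For the algorithm, it is a stochastic instance with $N$ rounds whose stakes are the block lengths.

Fix $i\ne i^*$ and put $d=16\Delta_i\le1/8$. Moving probability $2d$ from the upper atom of $\nu_i$ to the lower one decreases the mean by $d$. The divergence of this change is
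$$-\tfrac12\ln(1-16d^2)\le16d^2=2^{12}\Delta_i^2.$$
Blocks of length at least $T/(2N)$ cover at least $T/2$ rounds. Theorem 6 therefore applies to the whole game with $\kappa=2^{13}\Delta_i^2N/T$. The expected number of original rounds spent on arm $i$ is at least
$$\min\Big\{\Delta_iT,\ \frac{2^{-16}\,T}{N\Delta_i^2}\Big\}=\frac{2^{-16}\,T}{N\Delta_i^2},$$
where the equality uses $N\ge\Delta_i^{-3}$. Multiply by $\Delta_i$ and sum over $i\neq i^*$. ∎
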